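\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\NewTerm}[1]{\textbf{\emph{#1}}}
\newcommand{\Renyi}{R\'{e}nyi}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\EmpRisk}{\mathrm{EmpRisk}}
\newcommand{\GenGap}{\mathrm{GenGap}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Hall}{\mathcal{H}_{\mathrm{all}}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\kstar}{\kappa^{*}_{(Q)}(n)}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

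\begin{document}

\title{One union bound is enough: a short proof of the\\generalization gap bound based on \Renyi{} entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why can the data distribution alone limit overfitting, however large the model is?
Suzuki and Wang bounded the generalization gap of every symmetric learning algorithm on a countable data space in terms of the \Renyi{} entropy of the data distribution. Their argument passes through the method of types, Stirling's formula, and three probabilistic estimates.
We prove their theorem, with its exact constants and for every data length, from a single union bound over binomial tails. The union runs over the sets of points that each have probability at least $1/n$, where $n$ is the data length. All other points are handled deterministically.
The proof is self-contained and gives more than the original statement: the bound holds for all hypotheses at once, so the algorithm need not be symmetric or deterministic, and the factor $\ln n$ disappears.
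\end{abstract}

% =========================================================
\section{Introduction}
\label{sec:Introduction}

The \NewTerm{generalization gap} of a hypothesis is the amount by which its expected loss exceeds its average loss on the training data. Most upper bounds on this gap grow with the model, and so say little about very large models. \citet{suzuki2025overfitting} proposed a bound of a different kind. If the data space is countable, the loss is bounded, and the algorithm ignores the order of the data, their main theorem controls the gap through the data length and the \Renyi{} entropy of the data distribution. The model does not appear in the bound.

How much machinery does such a theorem need? The original argument weights each possible output of the algorithm by the probability of the histogram that produces it. It must then estimate that probability. This calls for Stirling's formula, a tail bound on a Kullback--Leibler (KL) divergence, and a concentration inequality for the number of distinct data points.

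This paper shows that \textbf{one union bound over the subsets of a fixed finite set is enough}. For data length $n$, call a point \NewTerm{heavy} if its probability is at least $1/n$, and \NewTerm{light} otherwise. On the heavy points, the worst possible loss is the indicator function of a subset, and there are only finitely many subsets to control. The light points cannot add more than their total probability to the gap, whatever the training data are. The \Renyi{} entropy bounds both costs.

Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
  \item We give a short proof of the main theorem of \citet{suzuki2025overfitting} at full strength (Theorem~\ref{thm:Main}). Its only tool is Hoeffding's inequality for coin flips, whose proof we include.
  \item The same lines prove a two-sided bound that is uniform over all hypotheses and has no factor $\ln n$ (Theorem~\ref{thm:Uniform}). It covers stochastic algorithms, which Suzuki and Wang left for future work.
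\end{enumerate}

% =========================================================
\section{Related work}
\label{sec:Related}

The ingredients of our proof are classical. On a finite alphabet, Hoeffding's inequality \citep{hoeffding1963} and a union bound over all subsets give the Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{vandervaart1996}; see also the exposition of \citet{canonne2020}. \citet{xu2012} used that inequality to obtain generalization bounds from a finite partition of the data space. Their bounds depend on the number of cells and on how much the loss varies within a cell, whereas here the loss is an arbitrary bounded function on a possibly infinite set.

The closest work on countable alphabets is that of \citet{berend2012}, from whom we take the split at probability $1/n$. They bound the total variation distance between the true and the empirical distribution, and \citet{cohen2020} give empirical counterparts. We know of no second proof of the Suzuki--Wang theorem in print, but Theorem~4 of \citet{berend2012} can be turned into one, so it is the natural benchmark. That route estimates the mean absolute deviation of each binomial count, verifies a bounded-differences property, and invokes McDiarmid's inequality \citep{mcdiarmid1989}, which rests on a martingale argument. The resulting sum of square roots must then be converted to \Renyi{} entropy, for instance by the Cauchy--Schwarz inequality. In contrast, \textbf{we estimate no expected distance and use no concentration inequality for a nonlinear function of the data}.

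From \citet{suzuki2025overfitting} we keep one observation, namely that $\min\{1,x\}\le x^{\alpha}$ brings in the \Renyi{} entropy. They apply it to the expected number of distinct data points. The sum $\sum_z\min\{1,nQ(z)\}$ that it bounds acts as an effective support size of the distribution $Q$; see \citet{yoon2026} for a recent use of an effective support size in distribution estimation. Our contribution is to notice that these elementary pieces already give the whole theorem.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:Preliminary} fixes the setting. Section~\ref{sec:GenErr} states the theorem and its stronger form, and Section~\ref{sec:Discussion} discusses their scope. The complete proof is in Appendix~\ref{sec:MainProof}.

% =========================================================
\section{Preliminaries}
\label{sec:Preliminary}

\paragraph{Notation.}
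We follow the notation of \citet{suzuki2025overfitting}. The data space $\cZ$ is finite or countably infinite, and $Q$ is a probability distribution on it, with mass function $Q(z)$ and support $\supp(Q)$. For a positive integer $n$, the training data $\bm{Z}=(Z_1,\dots,Z_n)\sim Q^n$ are independent draws from $Q$. Their empirical distribution is $\Qhat(A):=\frac1n|\{i \mid Z_i\in A\}|$ for $A\subset\cZ$. Since $\cZ^n$ is countable, no question of measurability arises.

\subsection{Risk, Generalization Gap, and Learning Algorithms}

\begin{definition}[Risks and Generalization Gap]
Let $\Hall$ be a set of hypotheses and $\ell:\Hall\times\cZ\to\RR$ a loss function. The \NewTerm{expected risk} and the \NewTerm{empirical risk} of $h\in\Hall$ are
\begin{equation}
  \Risk_{(\ell,Q)}(h):=\EE_{Z\sim Q}\,\ell(h,Z),\qquad
  \EmpRisk_{(\ell,\bm{Z})}(h):=\frac1n\sum_{i=1}^n\ell(h,Z_i).
\end{equation}
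The \NewTerm{generalization gap} is the former minus the latter, that is,
\begin{equation}
  \label{eq:Gap}
  \GenGap_{(\ell,Q,\bm{Z})}(h):=\sum_{z\in\cZ}\ell(h,z)\bigl(Q(z)-\Qhat(z)\bigr).
\end{equation}
We write $\DI(\ell):=\sup\ell-\inf\ell$, with both extrema taken over $\Hall\times\cZ$.
\end{definition}

When $\DI(\ell)=+\infty$, the bounds below are infinite and assert nothing. We therefore take $\ell$ to be bounded.

\begin{definition}[Symmetric Learning Algorithm]
A \NewTerm{learning algorithm} $\mathfrak{A}$ maps each finite sequence of points of $\cZ$ to an element of $\Hall$. It is \NewTerm{symmetric} if permuting the sequence never changes the output.
\end{definition}

\subsection{\Renyi{} Entropy}

\begin{definition}[\Renyi{} Entropy and the Function $\kappa$]
For $\alpha\in[0,1)$, the \NewTerm{\Renyi{} entropy} of $Q$ is $H_\alpha(Q):=\frac{1}{1-\alpha}\ln\sum_{z\in\supp(Q)}Q(z)^\alpha\in[0,+\infty]$. Set
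\begin{equation}
  \label{eq:Kappa}
  \kappa_{(Q,\alpha)}(n):=n^\alpha\exp\bigl((1-\alpha)H_\alpha(Q)\bigr)=\sum_{z\in\supp(Q)}\bigl(nQ(z)\bigr)^\alpha .
\end{equation}
At $\alpha=1$ the value is $\kappa_{(Q,1)}(n):=n$, in agreement with the last sum. Finally, let $\kstar:=\inf_{\alpha\in[0,1]}\kappa_{(Q,\alpha)}(n)$.
\end{definition}

Because $H_\alpha(Q)\ge0$, we have $1\le\kstar\le n$. Suzuki and Wang write the infimum as a minimum; we never need it to be attained.

% =========================================================
\section{Generalization Gap Bound from One Union Bound}
\label{sec:GenErr}

Section~\ref{ssec:Main} states the theorem to be proved. Section~\ref{ssec:Uniform} states the stronger bound that our argument produces, and Section~\ref{ssec:Length} solves that bound for the data length.

\subsection{Main Theorem: the Bound of Suzuki and Wang}
\label{ssec:Main}

\begin{theorem}[{\citealp[Section~4.1]{suzuki2025overfitting}}]
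\label{thm:Main}
Let $\mathfrak{A}$ be a symmetric learning algorithm, $n\ge1$, $\bm{Z}\sim Q^n$, and $\delta_1,\delta_2,\delta_3>0$. With probability at least $1-(\delta_1+\delta_2+\delta_3)$,
\begin{multline}
  \label{eq:Main}
  \GenGap_{(\ell,Q,\bm{Z})}\bigl(\mathfrak{A}(\bm{Z})\bigr)\\
  \le\DI(\ell)\sqrt{\frac{\Bigl(\kstar+\sqrt{\frac n2\ln\frac{2}{\delta_3}}\Bigr)\Bigl(3\ln n+\ln(2\pi)+\ln\frac{1}{\delta_2}\Bigr)+\ln\frac{1}{\delta_1}}{2n}}.
\end{multline}
\end{theorem}

\subsection{A Stronger Bound for All Hypotheses at Once}
\label{ssec:Uniform}

We obtain Theorem~\ref{thm:Main} from the following statement, in which no algorithm appears.

\begin{theorem}[Uniform Generalization Gap Bound]
\label{thm:Uniform}
Let $n\ge1$, $\bm{Z}\sim Q^n$, and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $h\in\Hall$,
\begin{equation}
  \label{eq:Uniform}
  \bigl|\GenGap_{(\ell,Q,\bm{Z})}(h)\bigr|\le\DI(\ell)\sqrt{\frac{4\kstar+\ln\frac1\delta}{2n}}.
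\end{equation}
\end{theorem}

\begin{remark}[Theorem~\ref{thm:Uniform} is algorithm-independent]
The event in Theorem~\ref{thm:Uniform} depends only on the data and covers every hypothesis. It therefore covers the output of any procedure, including order-dependent and randomized ones such as stochastic gradient descent.
\end{remark}

\begin{remark}[Comparison of the two bounds]
For $n\ge3$ we have $3\ln n+\ln(2\pi)>4$, so \eqref{eq:Uniform} with $\delta=\delta_1$ improves on \eqref{eq:Main}. The improvement affects the rate. For a finite data space and fixed confidence parameters, the right-hand side of \eqref{eq:Main} has order $n^{-1/4}\sqrt{\ln n}$, while that of \eqref{eq:Uniform} has order $n^{-1/2}$.
\end{remark}

\subsection{Sufficient Data Length}
\label{ssec:Length}

Since \eqref{eq:Uniform} contains no factor $\ln n$, it can be solved for $n$ directly.

\begin{corollary}[Data length sufficient for a target gap]
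Let $\varepsilon,\delta\in(0,1)$ and $\alpha\in[0,1)$. If
\begin{equation}
  n\ge\max\left\{\Bigl(\frac{4}{\varepsilon^2}\Bigr)^{\frac{1}{1-\alpha}}\exp\bigl(H_\alpha(Q)\bigr),\ \frac{1}{\varepsilon^2}\ln\frac1\delta\right\},
\end{equation}
then with probability at least $1-\delta$, every $h\in\Hall$ satisfies $|\GenGap_{(\ell,Q,\bm{Z})}(h)|\le\DI(\ell)\,\varepsilon$.
\end{corollary}

\begin{proof}
The first condition gives $4\kstar\le4n\,(e^{H_\alpha(Q)}/n)^{1-\alpha}\le n\varepsilon^2$, and the second gives $\ln\frac1\delta\le n\varepsilon^2$. Substitute both into \eqref{eq:Uniform}.
\end{proof}

% =========================================================
\section{Limitations, discussions, and future work}
\label{sec:Discussion}

\subsection{Is Theorem~\ref{thm:Uniform} the sharpest possible bound?}

We do not claim so. Its order $\sqrt{(\kstar+\ln\frac1\delta)/n}$ also follows from \citet{berend2012}, whose estimate can be smaller for particular distributions. We have not optimized the coefficient $4$ either, although it cannot be lowered below $2$. To see this, take $n=1$, $Q$ uniform on $M$ points, $\Hall=\cZ$, and $\ell(h,z)=\mathbf{1}(h\ne z)$. Then $\kappa^*_{(Q)}(1)=1$ and the hypothesis $Z_1$ always has gap $1-1/M$; now let $M\to\infty$ and $\delta\to1$. We leave the best coefficient open.

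\subsection{A step of the original argument that is no longer needed}

The lemma ``KL Upper Bound'' in Appendix~A.5 of \citet{suzuki2025overfitting} asserts that
\begin{equation}
  \Prob\bigl(D_{\mathrm{KL}}(\Qhat\,\|\,Q)>\varepsilon\ \text{ and }\ |\supp(\Qhat)|=k\bigr)\le(n+1)^{k-1}e^{-n\varepsilon}.
\end{equation}
The count of histograms behind this inequality omits the choice of the $k$ support points, and the inequality fails as stated. Indeed, let $k=n$, fix $\varepsilon$ so large that the right-hand side is below $1$, and let $Q$ be uniform on $M$ points. As $M\to\infty$, with probability tending to $1$ the data points are all distinct, and then the divergence is $\ln(M/n)>\varepsilon$. Our proof counts no histograms, so it also confirms that Theorem~\ref{thm:Main} is correct as stated.

% =========================================================
\section{Contents in Appendix}

Appendix~\ref{ssec:Hoeffding} recalls the binomial tail bound, and Appendix~\ref{ssec:Idea} explains the idea. Appendices~\ref{ssec:UniformProof} and~\ref{ssec:Completion} prove Theorems~\ref{thm:Uniform} and~\ref{thm:Main}, respectively.

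% =========================================================
\section{Conclusion}

The \Renyi{} entropy limits overfitting because it limits both the number of heavy points and the total mass of the light points. One union bound turns this fact into the theorem of Suzuki and Wang. The resulting bound is independent of the algorithm as well as of the model.

% =========================================================
% =========================================================
\appendix

\section{Proof of Theorems~\ref{thm:Main} and~\ref{thm:Uniform}}
\label{sec:MainProof}

\subsection{Hoeffding's Inequality for Coin Flips}
\label{ssec:Hoeffding}

We use one textbook fact, and include its standard proof for completeness.

\begin{lemma}[\citealp{hoeffding1963}]
\label{lem:Hoeffding}
For any fixed $A\subset\cZ$ and $t>0$, we have $\Prob\bigl(Q(A)-\Qhat(A)>t\bigr)\le e^{-2nt^2}$.
\end{lemma}

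\begin{proof}
Let $p=Q(A)$ and $\psi(\lambda)=\ln\EE\,e^{\lambda(p-\mathbf{1}(Z_1\in A))}=\lambda p+\ln(1-p+pe^{-\lambda})$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=r(1-r)\le\frac14$, where $r=pe^{-\lambda}/(1-p+pe^{-\lambda})$. Hence $\psi(\lambda)\le\lambda^2/8$. By Markov's inequality and independence, the probability is at most $e^{n(\lambda^2/8-\lambda t)}$ for every $\lambda>0$. Take $\lambda=4t$.
\end{proof}

\subsection{Proof idea}
\label{ssec:Idea}

A loss with values in $[0,1]$ maximizes \eqref{eq:Gap} by being $1$ on the points that the data under-represent and $0$ elsewhere. We would like to apply Lemma~\ref{lem:Hoeffding} to every candidate for this set, but there may be infinitely many. However, \textbf{a point cannot be under-represented by more than its own probability}. We can therefore concede the whole mass of the light points and take the union bound over sets of heavy points only.

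\subsection{Proof of Theorem~\ref{thm:Uniform}}
\label{ssec:UniformProof}

\begin{proof}
If $\DI(\ell)=0$, every gap is zero. Otherwise, replacing $\ell$ by $(\ell-\inf\ell)/\DI(\ell)$ divides every gap by $\DI(\ell)$, so we may assume $0\le\ell\le1$ and $\DI(\ell)=1$. Define
\[
  S:=\{z\in\cZ\mid nQ(z)\ge1\},\qquad m:=Q(\cZ\setminus S),\qquad t:=\sqrt{\frac{|S|+\ln\frac1\delta}{2n}}.
\]
Since $\min\{1,x\}\le x^\alpha$ for all $x>0$ and $\alpha\in[0,1]$, equation \eqref{eq:Kappa} gives
\begin{equation}
  \label{eq:Budget}
  |S|+nm=\sum_{z\in\supp(Q)}\min\{1,nQ(z)\}\le\kstar .
\end{equation}
By Lemma~\ref{lem:Hoeffding} and the union bound, outside an event of probability at most $2^{|S|}e^{-2nt^2}=(2/e)^{|S|}\delta\le\delta$, we have
\begin{equation}
  \label{eq:Good}
  Q(A)-\Qhat(A)\le t\qquad\text{for every }A\subset S.
\end{equation}

Assume \eqref{eq:Good}, let $g$ be the gap of any hypothesis, and take $A=\{z\in S\mid Q(z)>\Qhat(z)\}$. In the sum \eqref{eq:Gap}, the term indexed by $z$ is at most $Q(z)-\Qhat(z)$ if $z\in A$, at most $0$ if $z\in S\setminus A$, and at most $Q(z)$ if $z\notin S$. Therefore $g\le t+m$. The same argument for the loss $1-\ell$ gives $-g\le t+m$.

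Both risks lie in $[0,1]$, so $|g|\le1$. Hence either $|g|\le t$, or $t<|g|\le1$ and $g^2-t^2=(|g|-t)(|g|+t)\le2m$. In both cases, by \eqref{eq:Budget},
\[
  2ng^2\le2nt^2+4nm=|S|+4nm+\ln\tfrac1\delta\le4\kstar+\ln\tfrac1\delta. \qedhere
\]
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:Main}}
\label{ssec:Completion}

\begin{proof}
We may assume $\delta_1,\delta_2,\delta_3<1$, since otherwise nothing is asserted. Write $c_n:=3\ln n+\ln(2\pi)$.

If $n\ge3$, then $c_n>4$, so the numerator in \eqref{eq:Main} is at least $4\kstar+\ln\frac1{\delta_1}$. Theorem~\ref{thm:Uniform} with $\delta=\delta_1$ and $h=\mathfrak{A}(\bm{Z})$ gives \eqref{eq:Main} with probability at least $1-\delta_1$.

If $n\le2$, then $c_n>1.8\,n$, as $c_1=1.83\ldots$ and $c_2=3.91\ldots$ Also $\kstar\ge1$ and $\sqrt{\frac n2\ln\frac2{\delta_3}}>\frac12$. The numerator thus exceeds $\frac32\cdot1.8\,n>2n$, and \eqref{eq:Main} always holds because no gap exceeds $\DI(\ell)$.
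\end{proof}

\end{document}
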